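# Overfitting the Adversary's Dataset: Near-Tight Lower Bounds for Bi-level GDRO with Bayes and Interpolating Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level group distributionally robust optimization (GDRO) runs multiplicative weights over $k$ groups on a held-out set with $n$ samples per group. The learner sees only the weights, so one may hope that this set behaves like fresh data. We show that it need not, even when the learner returns the Bayes classifier. For the worst-group objective with no floor on the weights, a constant step size $\eta$, $T$ rounds and $k\ge n^{\Omega(1)}$, the worst-case excess error is
$$\min\Big\{1,\ \eta+\frac{\log k}{\eta T}+\sqrt{\frac{\min\{k,T\}}{n}}\Big\},$$
up to a factor $O(\sqrt{\log n})$, and up to constants when $T\ge k$. In particular, for $k\ge\sqrt n$ no choice of $\eta$ and $T$ beats $n^{-1/4}$ in the worst case, whereas using each held-out sample once achieves $\sqrt{(\log k)/n}$. With $O(n)$ groups and $\eta\le1$, the held-out worst-group error can be below 1% while the true one is above 99%. The error bounds carry over to tempered max-margin interpolators on suitable features with polynomially many training samples.

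## 1 Introduction

Minimax group fairness is usually pursued through a game in which an adversary reweights the groups and a learner responds [Chen et al., 2017, Sagawa et al., 2019, Diana et al., 2020]. When the learner interpolates, its training errors tell the adversary nothing. Bi-level GDRO [Martinez Gil et al., 2024] therefore gives the adversary its own validation set, which is reused in every round. It also equips the learner with a tempered loss, TempLoss, under which the group weights become group margins.

That work leaves a gap between two guarantees. With reuse, its Theorem 3.4 bounds the generalization error of the output mixture by roughly $\sqrt{T\log|\mathcal Q|/n}$, where $\mathcal Q$ is a finite set of possible weight vectors. With fresh validation data, its Theorem 3.5 gives roughly $\sqrt{(\log k)/n}$. Its experiments suggest that the reused set is nearly independent of the learned classifiers.

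There is a natural reason to expect the second bound. Known attacks on a holdout remember past answers and design new queries from them. Here the adversary follows a fixed rule, and the learner has no memory and only minimizes a weighted error. We show that these two players can nevertheless carry out such an attack. The data distribution alone makes them do so.

**Main contributions.** All results concern the worst-group objective with no weight floor and a constant step size.

- We construct problems with $O(m)$ groups on which every sufficiently accurate approximation of the Bayes classifier, after enough rounds, overfits one group by $\Omega(\sqrt{m/n})$, for large $m\le n$. Taking $m$ to be a large multiple of $n$ makes the failure almost total (Theorem 3.4, Corollary 3.5).
- For $k\ge n^{\Omega(1)}$ we determine the worst-case excess error for every $\eta$ and $T$, up to $O(\sqrt{\log n})$. For any fixed number of step sizes, a single problem forces excess error $\Omega(\min\{1,\sqrt{k/n},((\log k)/n)^{1/4}\})$ for all of them and at all stopping times (Theorems 3.2 and 3.6).
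- We transfer these bounds to the weighted max-margin classifier associated with TempLoss, on one-hot features with a nuisance component (Proposition 3.8).

## 2 Problem Setting

A *problem* consists of distributions $P_1,\dots,P_k$ on $\mathcal X\times\{\pm1\}$, with $\mathcal X$ finite. The adversary's dataset $\mathcal D^a$ has $n$ independent samples from each group. We write $\epsilon_g(f)$ and $\hat\epsilon_g(f)$ for the true and validation errors of $f$ on group $g$, extended linearly to mixtures of classifiers.

We study Algorithm 1 of [Martinez Gil et al., 2024] with weight floor $\gamma=0$. Given a learner $M$, in rounds $t=0,1,\dots$ it sets
$$S_g(t)=\sum_{s<t}\hat\epsilon_g(f^s),\qquad Q^t_g\propto w_g(t)=e^{\eta S_g(t)},\qquad f^t=M(Q^t).\tag{1}$$
Its output $\bar f_T$ is the uniform mixture of $f^0,\dots,f^{T-1}$. The *excess error* is
$$\mathcal E_T=\max_g\epsilon_g(\bar f_T)-\mathrm{OPT},$$
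where OPT is the smallest worst-group error of any mixture of classifiers. Two questions determine how far the existing analysis can be improved.

**P1. Does a good learner protect the validation set?** Section 3.3 shows that it does not, even with unlimited training data.

**P2. Does tuning or early stopping restore the fresh-data rate?** Section 3.4 shows that, with polynomially many groups, it does not.

## 3 Methodology

### 3.1 Learners and an upper bound

Let $a_g(x)=P_g(x,+1)-P_g(x,-1)$. The Bayes classifier of the $Q$-weighted mixture of groups is $\operatorname{sign}\sum_gQ_ga_g(x)$, with $\operatorname{sign}0=+1$. Our lower bounds cover every learner close to it, so they do not depend on how ties are broken.

**Definition 3.1.** For $\zeta\in[0,1)$, a classifier is *$\zeta$-Bayes* for $Q$ if it agrees with the Bayes classifier at every $x$ with
$$\Big|\sum_gQ_ga_g(x)\Big|>\zeta\sum_gQ_gP_g(x).\tag{2}$$
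A learner, or a run of Eq.(1), is $\zeta$-Bayes if each classifier it produces is $\zeta$-Bayes for the current weights. A *threshold learner* has the form $M(Q)(x)=\operatorname{sign}\langle Q,\psi(x)\rangle$ for some $\psi:\mathcal X\to\mathbb R^k$.

The Bayes learner is a $0$-Bayes threshold learner. The following bound combines standard arguments and is the benchmark for our lower bounds.

**Theorem 3.2.** *Let $M$ be $\zeta$-Bayes and independent of $\mathcal D^a$. With probability at least $1-\delta$,*
$$\mathcal E_T\le\zeta+\frac\eta8+\frac{\log k}{\eta T}+2\Gamma,\qquad \Gamma=\sqrt{\frac{T\log(n+1)+\log(2k/\delta)}{2n}}.$$
*For threshold learners one may instead take $\Gamma=C\sqrt{(k+\log(1/\delta))/n}$, with $C$ absolute.*

Proofs are collected in Appendix A.

### 3.2 Convergence

The term $\eta$ cannot be removed, because the weights can keep stepping over the narrow range in which the learner's response is optimal.

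**Proposition 3.3.** *Let $\eta>0$, $\eta'=\min\{\eta,1\}$, $\zeta\le\eta'/200$ and $n\ge n_0(\delta)$. There is a two-group problem with $\mathrm{OPT}=1/10$ on which, with probability at least $1-\delta$, every $\zeta$-Bayes run has $\mathcal E_T\ge\eta'/30000$ for all $T\ge1$.*

### 3.3 Generalization

Our main construction has three parameters. The number $v$ sets the error level, $m$ is the number of bits extracted from the validation set, and $L$ controls how slowly the weights converge.

**Theorem 3.4.** *Fix $v\in(0,1/10]$ and $\delta\in(0,1)$. There is $C=C(v,\delta)$ with the following property. Let $n,m\ge C$, $L\ge1$, $\eta\in(0,1]$ and $\zeta=(\eta/(nm))^C$. There is a problem with $L+4m+4$ groups, at most $6m$ points, all nonzero probabilities at least $\zeta$, and $\mathrm{OPT}\le v+1/n$, such that with probability at least $1-\delta$ every $\zeta$-Bayes run satisfies the following for all $T\ge1$.*

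*(a) If $m\le n$ and $T\ge2m/v$, then*
$$\max_g\epsilon_g(\bar f_T)\ge v+\frac v{20}\sqrt{\frac mn}-\frac C{\sqrt n}-\frac{C\log n}{\eta T}.$$

*(b) If $\log L\ge4$, then*
$$\max_g\epsilon_g(\bar f_T)\ge v+\min\Big\{v,\frac{\log L}{4\eta T}\Big\}-\frac C{\sqrt n}.$$

*(c) If $m>n$, one group $B$ has $\epsilon_B(f^t)\ge1-(n+1)/m$ in every round $t\ge C(m+\eta^{-1}\log m)$.*

*(d) If $L=1$, then $\max_g\hat\epsilon_g(\bar f_T)\le v+C/\sqrt n+3/T$. Moreover, each $f^t$ minimizes $\sum_gQ^t_g\hat\epsilon_g(f)$ over all classifiers up to a factor $1+C/\sqrt n$.*

By (d), when $L=1$ the learner meets the $\alpha$-approximation condition of [Martinez Gil et al., 2024] at every weight vector visited, with $\alpha\to1$. The optimization succeeds on the validation set, and the failure lies in generalization.

The mechanism is as follows. A group $B$ is spread almost entirely over $m$ equally likely cells. Since it looks no worse than the other groups, its weight becomes small, and tiny masses from heavier groups decide how its cells are classified. The weights of $4m$ further groups act as memory bits. Under their control, the Bayes classifier misclassifies one cell at a time. The resulting change in $w_B$ reveals whether that cell is underrepresented in $\mathcal D^a$, and the answer is stored. From then on, errors on $B$ are steered to the underrepresented cells.

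**Corollary 3.5.** *For every $\eta\in(0,1]$ and all large $n$, there is a problem with $O(n)$ groups and $\mathrm{OPT}\le0.01$ on which, with probability at least $0.99$, the Bayes learner behaves as follows for all $T\ge C(n+\eta^{-1}\log n)$. The worst-group validation error of $\bar f_T$ is below $0.01$. The true worst-group errors of $\bar f_T$ and of the last classifier are above $0.99$.*

This follows from (c) and (d) with $v=1/200$, $m=400n$ and $L=1$.

### 3.4 The worst-case rate

**Theorem 3.6.** *Fix $a\in(0,1]$, $\delta\in(0,1)$ and an integer $\ell\ge1$. There are $c,C>0$ such that the following hold whenever $n\ge C$ and $k\ge n^a$.*

*(i) For every $\eta>0$ and $T\ge1$ there is a $k$-group problem on which, with probability at least $1-\delta$, every $\zeta$-Bayes run has*
$$\mathcal E_T\ge c\min\Big\{1,\ \eta+\frac{\log k}{\eta T}+\sqrt{\frac{\min\{k,T\}}n}\Big\}.$$

*(ii) For every set of $\ell$ step sizes there is one $k$-group problem on which, with probability at least $1-\delta$, every $\zeta$-Bayes run with any of these step sizes has*
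$$\inf_{T\ge1}\mathcal E_T\ge c\min\Big\{1,\ \sqrt{\frac kn},\ \Big(\frac{\log k}n\Big)^{1/4}\Big\}.$$

*Here $\zeta=(\min\{\eta,1\}/n)^C$, with $\eta$ the smallest step size. The problems have at most $Cn$ points, nonzero probabilities at least $\zeta$, and $\mathrm{OPT}\le1/10+1/n$.*

For the Bayes learner, (i) matches Theorem 3.2 up to $O(\sqrt{\log n})$, and up to a constant when $T\ge k$. Optimizing Theorem 3.2 over $\eta$ and $T$ gives $O(\min\{\sqrt{k/n},(\log k\,\log n/n)^{1/4}\})$, so (ii) is tight up to $O((\log n)^{1/4})$. Part (ii) covers even a stopping rule that knows the true errors.

The lower bounds do not rely on a randomized benchmark. Our comparators randomize only at the points called $u$ in Appendix A. Splitting each such point into two identical halves makes the comparator deterministic and leaves the run of the Bayes learner unchanged.

For comparison, we record the standard guarantee for stochastic multiplicative weights (see, e.g., [Haghtalab et al., 2022]).

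**Proposition 3.7.** *Let $T$ divide $n$, split each group's validation samples into $T$ equal batches, and evaluate $f^t$ only on batch $t$. For a $\zeta$-Bayes learner independent of $\mathcal D^a$ and $\eta=\sqrt{8(\log k)/T}$,*
$$\mathbb E\,\mathcal E_T\le\zeta+\sqrt{\frac{\log k}{2T}}+\sqrt{\frac{\log k}{2n}}.$$

With $T=n$ this is $\zeta+\sqrt{2(\log k)/n}$. For $k$ polynomial in $n$, evaluating on the whole validation set in each round is therefore polynomially worse, in the worst case, than evaluating on one new sample per group.

### 3.5 The zero training error scenario

For linear models on separable data, the TempLoss solution identified in [Martinez Gil et al., 2024, Proposition 3.9] is the weighted max-margin classifier
$$\hat\theta(Q)=\arg\min\|\theta\|_2^2\quad\text{s.t.}\quad y_i\langle\theta,\phi_i\rangle\ge Q_{g_i}\ \text{ for all training samples }i.\tag{3}$$
We take Eq.(3) as the definition of this learner. To allow interpolation, append to each input an independent index $\iota$, uniform on $\{1,\dots,N'\}$. Let $\phi(x,\iota)$ concatenate the one-hot encodings of $x$ and $\iota$. This is a discrete version of the memorization features of [Sagawa et al., 2020], and it does not change OPT.

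**Proposition 3.8.** *Consider a problem whose nonzero probabilities are at least $\zeta>0$. Draw $N\ge2\zeta^{-4}\log(4k|\mathcal X|/\delta)$ training samples per group, and let $N'\ge k^2(N+n)^2/\delta$. With probability at least $1-\delta$, there is a $\zeta$-Bayes threshold learner $M$, determined by the training set, such that for every positive $Q$ the classifier $\hat\theta(Q)$ has zero training error and agrees with $M(Q)$ on all of $\mathcal D^a$ and on all but a $1/n$ fraction of each group.*

The bounds on true and validation error in Theorems 3.2, 3.4 and 3.6 thus hold for this interpolating learner, with an additional error $1/n$ and failure probability $\delta$. The required $N$ and $N'$ are polynomial in $k$, $n$ and $1/\min\{\eta,1\}$.

## 4 Related Work

The two-dataset game appears in [Cotter et al., 2019], where a covering of the multipliers gives a validation gap of order $\sqrt{k/n}$, up to logarithms. Bi-level reweighting is analyzed in [Zhou et al., 2022, Martinez Gil et al., 2024]. Recently, [Shen et al., 2026] bounded the cost of bi-level tuning for GDRO by the square root of the number of hyperparameters over $n$, up to logarithms, when the learner is Lipschitz in them. These are upper bounds. We know of no earlier lower bound showing that a polynomial dependence on $k$ or $T$ is necessary for Eq.(1).

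In adaptive data analysis, an analyst can overfit a test set by about $\sqrt{T/n}$ using $T$ accuracy queries [Blum and Hardt, 2015, Dwork et al., 2015, Feldman et al., 2019, Acharya and Suresh, 2020]. The idea of probing blocks of the data and keeping the favorable ones comes from this literature, as does the transcript-counting argument in Theorem 3.2. Those attacks choose their queries freely. Our contribution is to make the fixed dynamics of Eq.(1) execute one.

The closest lower bounds concern full-batch gradient descent in stochastic convex optimization [Amir et al., 2021, Livni, 2024, Burla and Livni, 2026]. From the first two we borrow the idea of storing the sample in the iterate and steering the trajectory by small perturbations at ties. These works design a convex loss for the purpose. Here the loss is the classification error, and each prediction is a single linear threshold of the weights. That multiplicative-weights dynamics can compute is known for continuous-time replicator dynamics in general matrix games [Andrade et al., 2023]. We do not use that construction.

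Near-optimal algorithms for multi-distribution learning give the adversary fresh samples [Haghtalab et al., 2022, Zhang et al., 2024, Peng, 2024]. Theorem 3.6 quantifies the cost of replacing them by one fixed set in Eq.(1). Group-dependent margins as in Eq.(3) were studied in [Kini et al., 2021, Lu et al., 2022].

## 5 Conclusions and Limitations

Neither Bayes optimality nor the max-margin structure of TempLoss makes a reused validation set behave like fresh data. With at least $\sqrt n$ groups, the worst-case rate of Eq.(1) cannot be improved beyond $n^{-1/4}$.

Our distributions are engineered and depend on $n$ and the step sizes. They need many groups, so they do not contradict the experiments of [Martinez Gil et al., 2024], which have at most ten. We do not treat a positive weight floor, varying step sizes, or learners trained for only one epoch per round. The factor $\sqrt{\log n}$ between the bounds for $T<k$ remains open.

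## References

[Acharya and Suresh, 2020] Acharya, J. and Suresh, A. T. Optimal multiclass overfitting by sequence reconstruction from Hamming queries. *ALT*.

[Amir et al., 2021] Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*.

[Andrade et al., 2023] Andrade, G. P., Frongillo, R., and Piliouras, G. No-regret learning in games is Turing complete. *EC*.

[Blum and Hardt, 2015] Blum, A. and Hardt, M. The ladder: A reliable leaderboard for machine learning competitions. *ICML*.

[Burla and Livni, 2026] Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

[Cesa-Bianchi and Lugosi, 2006] Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press.

[Chen et al., 2017] Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. arXiv:1707.01047.

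[Cotter et al., 2019] Cotter, A., Gupta, M., Jiang, H., Srebro, N., Sridharan, K., Wang, S., Woodworth, B., and You, S. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*.

[Diana et al., 2020] Diana, E., Gill, W., Kearns, M., Kenthapadi, K., and Roth, A. Minimax group fairness: Algorithms and experiments. arXiv:2011.03108.

[Dwork et al., 2015] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

[Feldman et al., 2019] Feldman, V., Frostig, R., and Hardt, M. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*.

[Haghtalab et al., 2022] Haghtalab, N., Jordan, M. I., and Zhao, E. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.

[Kini et al., 2021] Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

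[Livni, 2024] Livni, R. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

[Lu et al., 2022] Lu, Y., Ji, W., Izzo, Z., and Ying, L. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745.

[Martinez Gil et al., 2024] Martinez Gil, N., Bertran, M., and Sapiro, G. Achieving group distributional robustness and minimax group fairness with interpolating classifiers. *AISTATS*.

[Peng, 2024] Peng, B. The sample complexity of multi-distribution learning. *COLT*.

[Sagawa et al., 2019] Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. Distributionally robust neural networks for group shifts. arXiv:1911.08731.

[Sagawa et al., 2020] Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. *ICML*.

[Shen et al., 2026] Shen, Y., Lin, Q., and Wang, W. Learning the robustness mechanism with bilevel optimization. arXiv:2609.35541.

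[Wainwright, 2019] Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press.

[Zhang et al., 2024] Zhang, Z., Zhan, W., Chen, Y., Du, S. S., and Lee, J. D. Optimal multi-distribution learning. *COLT*.

[Zhou et al., 2022] Zhou, X., Lin, Y., Pi, R., Zhang, W., Xu, R., Cui, P., and Zhang, T. Model agnostic sample reweighting for out-of-distribution learning. *ICML*.

## A Proofs

Condition (2) is invariant under scaling, so we use $w$ in place of $Q$. A prediction is *forced* when (2) holds.

### A.1 Proof of Theorem 3.2

For gains in $[0,1]$, the regret of exponential weights is at most $(\log k)/\eta+\eta T/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence
$$\max_gS_g(T)\le\sum_{t<T}\sum_gQ^t_g\hat\epsilon_g(f^t)+\frac{\log k}\eta+\frac{\eta T}8.\tag{4}$$
Disagreeing with the Bayes classifier at $x$ costs $|\sum_gQ_ga_g(x)|$, so $\sum_gQ^t_g\epsilon_g(f^t)\le\mathrm{OPT}+\zeta$. It remains to show that $|\hat\epsilon_g(f^t)-\epsilon_g(f^t)|\le\Gamma$ for all $g$ and $t<T$.

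Fix $g$, and condition on the learner and on the other groups' samples. Then $f^t$ is determined by the $t$ earlier values of $\hat\epsilon_g$, each of which has $n+1$ possibilities. All iterates therefore lie in a set of at most $(n+1)^T$ classifiers that is independent of the samples of $g$. Hoeffding's inequality and a union bound give the first value of $\Gamma$.

For a threshold learner, the error sets of the classifiers $M(Q)$ have VC dimension at most $k$. Uniformly over such a class, empirical and true probabilities differ by $O(\sqrt{(k+\log(1/\delta'))/n})$ with probability $1-\delta'$ [Wainwright, 2019, Chapters 4–5]. Take $\delta'=\delta/k$. ∎

### A.2 Proof of Proposition 3.3

Let $\nu=\eta'/100$ and $q=1/5-(1-\nu)/50\ge0.18$. On three points $u,x,x'$, group 1 has label $+1$ and masses $q,\frac{1+\nu}{100},\frac{1-\nu}{100}$. Group 2 has label $-1$ and masses $q,\frac{1-\nu}{100},\frac{1+\nu}{100}$. Both put their remaining mass on a fourth point with label $+1$, where the prediction is always forced and correct.

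The two errors of any classifier sum to at least $1/5$. They sum to at least $1/5+\nu/50$ if $f(x)=f(x')$. Tossing a fair coin at $u$, predicting $-1$ at $x'$ and $+1$ elsewhere gives both groups error $1/10$. Thus $\mathrm{OPT}=1/10$.

With probability $1-\delta$, each group's validation frequency is at least $0.15$ at $u$ and at most $0.05$ on $\{x,x'\}$. Then $S_1-S_2$ moves by at least $0.1$ in every round. In one of any two consecutive rounds, the larger weight therefore exceeds the smaller by a factor at least
$$e^{0.05\eta}\ge e^{5\nu}>\frac{1+\nu}{1-\nu}\cdot\frac{1+\zeta}{1-\zeta}.$$
This forces $f(x)=f(x')$. For $T\ge2$ we get $\mathcal E_T\ge\frac{\lfloor T/2\rfloor}T\cdot\frac\nu{100}\ge\frac\nu{300}$. For $T=1$, one group has error at least $q$. ∎

### A.3 Proof of Theorem 3.4

Set
$$\lambda=e^\eta,\quad q=2v,\quad h=\frac1{2n},\quad\xi=\frac1{\sqrt{\delta n}},\quad\mu=\frac\delta{100nm},\quad\kappa=\frac{\mu\eta}{64m}.$$
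Let $\tau$ be the least integer with $\lambda^{-\tau}\le\mu/(20m)$. Then $2\le\tau=O(\eta^{-1}\log(nm))$, $\lambda^{1-\tau}\le1/10$ and $\lambda^{-\tau}\ge\mu/(60m)$. Take $C$ large enough that
$$\zeta<\kappa\lambda^{-\tau}\eta h/20.\tag{5}$$

**Step 1: the problem.** There are $L+1$ *driver* groups. Group $H_0$ has mass $q$ at $(u,+1)$, and each of $H_1,\dots,H_L$ has mass $q$ at $(u,-1)$.

The other $4m+3$ groups form the *machine*. They are $K$, $R$, $B$, and $4m$ *latches*: counters $c_1,\dots,c_{2m}$, memories $b_1,\dots,b_m$ and outputs $d_1,\dots,d_m$. Group $B$ has *home points* $z_1,\dots,z_m$. Every other machine group $g$ has one home point $x_g$.

The *bit* of a latch $G$ is $\beta_G=S_G-S_R$. In formulas, $c_i,b_j,d_j$ denote the bits of these latches. Put $c_0=1$ and $\pi_i=c_i-c_{i+1}$. Each latch has an enabling expression and a threshold:

| $G$ | $Y_G$ | $\theta_G$ |
|---|---|---|
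| $c_i$ | $c_{i-1}$ | $1-h$ |
| $b_j$ | $\pi_{2j-1}$ | $\lfloor n/m\rfloor/n+h$ |
| $d_j$ | $c_{2m}+b_j-1$ | $1-h$ |

For the point $z_j$, let
$$Y_j=\pi_{2j-2}+\sum_{i\in[m]\setminus\{j\}}\pi_{2i-1}+d_j.$$
To an affine expression $Y=y_0+\sum_Gy_G\beta_G$ associate the linear form in $w$
$$[Y]=y_0w_R+\sum_Gy_G\frac{w_G-w_R}{\lambda-1}.$$
Whenever all bits lie in $\{0,1\}$, we have $[Y]=Yw_R$. Define the *scores*
$$\begin{aligned}
s(x_K)&=w_K-\lambda^{-\tau-h}w_{H_0},\\
s(x_R)&=w_R-\lambda^{-\tau-h}w_K,\\
s(x_G)&=w_G-\lambda^{-\tau}w_K+\kappa\Lambda_G,\qquad\Lambda_G=w_B-\lambda^{\theta_G-\tau}[Y_G]-3[\beta_G],\\
s(z_j)&=\tfrac1m\big(w_B-\lambda^{-\tau-h}[1+(\lambda-1)Y_j]\big).
\end{aligned}\tag{6}$$
Each is a fixed linear form $s(x)=\sum_gA(x,g)w_g$. At these points put
$$P_g(x,y)=(1-\mu)\max\{0,yA(x,g)\},$$
so that $\sum_gw_ga_g(x)=(1-\mu)s(x)$. Every group puts its remaining mass on $(o,+1)$, for one further point $o$. The prediction at $o$ is always forced and correct.

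We check that these are probability distributions. Remove from $A$ the leading term of each score, namely $1$ at $(x_g,g)$ and $1/m$ at $(z_j,B)$. The absolute values of the remaining coefficients of a machine group sum to at most $\mu/2$:

- For $K$ the sum is at most $(4m+1)\lambda^{-\tau}$, and for $B$ it is $4m\kappa$.
- For $R$ or a latch, the coefficient in each $\Lambda_G$ is at most $4/\eta$ in absolute value. The coefficient in $[1+(\lambda-1)Y_j]$ lies in $\{0,\pm1,\lambda\}$. The sum is thus at most $16m\kappa/\eta+e\lambda^{-\tau}$.

Each machine group therefore has mass at least $\mu/2$ at $o$, and at least $1-2\mu$ at home, where its label is $+1$. The coefficient of $w_R$ in each $\Lambda_G$ is at least $3/(e-1)-1/10>1$. Inspection of the other coefficients shows that every nonzero $|A(x,g)|$ is at least $\kappa\lambda^{-\tau}/2$. So all nonzero probabilities are at least $\zeta$.

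Tossing a fair coin at $u$ and predicting $+1$ elsewhere shows that $\mathrm{OPT}\le v+\mu$.

**Step 2: the good event.** Let $\hat q_i$ be the frequency of $u$ in the sample of $H_i$, and let $\bar q$ be the average of $\hat q_1,\dots,\hat q_L$. Let $N_j$ count the samples of $B$ at $z_j$. For $W\subseteq[m]$ write $p(W)=|W|/m$ and $\hat p(W)=\sum_{j\in W}N_j/n$. Put
$$J=\{j:N_j\le n/m\},\qquad\Delta=p(J)-\hat p(J)=\tfrac12\sum_j|N_j/n-1/m|.$$
We require three events.

1. All machine samples are at home, and no sample of $H_0$ is at $x_K$. This fails with probability at most $2\mu n(4m+4)\le\delta/4$.
2. $|\hat q_0-q|\le\xi$ and $|\bar q-q|\le\xi$. By Chebyshev's inequality this fails with probability at most $\delta/2$. It implies $\hat q_0\le1/3$.
3. Every $N_j<n$, and if $m\le n$ then $\Delta\ge\frac1{10}\sqrt{m/n}$.

Given the first event, $(N_j)$ is uniform multinomial, so some $N_j$ equals $n$ with probability $m^{1-n}$. For $m\le n$, the variable $Z=N_1-n/m$ has variance $\sigma^2\ge n/(2m)\ge1/2$ and $\mathbb EZ^4\le\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt5$, so $\mathbb E\Delta\ge\sqrt{m/(40n)}>0.15\sqrt{m/n}$. One sample changes $\Delta$ by at most $1/n$. By the bounded differences inequality, the third event fails with conditional probability at most $m^{1-n}+e^{-m/200}\le\delta/4$.

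Assume all three events. The rest of the proof is deterministic.

**Step 3: the drivers.** Let $T_+$ and $T_-$ count the predictions $+1$ and $-1$ at $u$ before round $T$. Then $S_{H_0}(T)=\hat q_0T_-$ and $S_{H_i}(T)=\hat q_iT_+$ for $i\ge1$. Predicting $+1$ requires
$$w_{H_0}\ge\frac{1-\zeta}{1+\zeta}\sum_{i\ge1}w_{H_i}\ge\lambda^{-1}\sum_{i\ge1}w_{H_i}.$$
If $T_+>0$, apply this and the AM–GM inequality in the last such round, to get $\hat q_0T_-\ge\bar qT_++\eta^{-1}\log L-2$. If $T_+=0$, then $qT_-=2vT$. In both cases
$$qT_-\ge vT+\min\Big\{vT,\frac{\log L}{2\eta}-1\Big\}-\frac{\xi T}2.\tag{7}$$
Since $\epsilon_{H_0}(\bar f_T)\ge qT_-/T$, this proves (b).

**Step 4: a clock.** The scores at $x_K$ and $x_R$ are differences of two powers of $\lambda$ whose exponents differ by at least $h$. As $\tanh(\eta h/2)>\zeta$, both predictions are forced. Thus $K$ errs exactly when $S_K<S_{H_0}-\tau$, and $R$ errs exactly when $S_R<S_K-\tau$. Their validation errors are $0$ or $1$, so by induction
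$$S_K(t+1)=\max\{0,\lceil S_{H_0}(t)-\tau\rceil\},\qquad S_R(t+1)=\max\{0,S_K(t)-\tau\}.$$

Call a round a *tick* if $R$ errs in it. Write $r=S_R$ and $\chi=S_K-\tau-r$. The recursion shows that $\chi$ is an integer at most $1$, that $\chi=1$ exactly in ticks, and that $r>0$ implies $\chi\ge0$.

If $K$ errs in round $t$, then $S_{H_0}(t+2)-\tau\le S_{H_0}(t-1)+1-\tau\le S_K(t)+1$, because $\hat q_0\le1/3$. So $K$ does not err in the next two rounds. Every tick immediately follows an error of $K$. Hence *the two rounds after a tick are not ticks*.

Finally, Eq.(7) gives
$$r(T)\ge S_{H_0}(T)-2\tau-1\ge(v-2\xi)T-2\tau-2.\tag{8}$$

**Step 5: one round of the machine.** Let $V=S_B-r+\tau$. This is a multiple of $1/n$, and $w_B=\lambda^{V-\tau}w_R$. Let $W_t=\{j:f^t(z_j)=-1\}$, so that
$$V(t+1)=V(t)+\hat p(W_t)-\mathbf 1[t\text{ is a tick}].$$
Call a round *regular* if all bits are in $\{0,1\}$, $c_1\ge\dots\ge c_{2m}\ge d_j$ for all $j$, and $-1\le V\le\tau$. In a regular round, $Y_j\in\{0,1\}$ and $Y_G\in\{-1,0,1\}$.

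**Lemma A.1.** *In a regular round, $W_t=\{j:V<Y_j\}$. The bit of $G$ changes from $0$ to $1$ exactly when the round is not a tick, $Y_G=1$ and $V<\theta_G$. No other bit changes occur.*

*Proof.* Regularity gives $w_B\le w_R$ and $w_G,\lambda^{-\tau}w_K\le ew_R$. Hence $\sum_g|A(x,g)|w_g\le7w_R$ at each $x_G$ and $z_j$. By Eq.(5), the prediction at such a point is forced once $|s(x)|\ge\kappa\lambda^{-\tau}(\eta h/e)w_R$. Each case below meets this bound. We use that $|\lambda^y-\lambda^{y'}|\ge\eta h/e$ whenever $y,y'\ge-1$ and $|y-y'|\ge h$.

First, $s(z_j)=m^{-1}\lambda^{-\tau}(\lambda^V-\lambda^{Y_j-h})w_R$. This is negative exactly when $V<Y_j$.

For a latch,
$$\frac{s(x_G)}{w_R}=\lambda^{\beta_G}-\lambda^\chi+\kappa\big(\lambda^{-\tau}(\lambda^V-\lambda^{\theta_G}Y_G)-3\beta_G\big),$$
and $\lambda^{-\tau}|\lambda^V-\lambda^{\theta_G}Y_G|\le1.1$. There are three cases.

- If $\beta_G\ne\chi$, then $|\lambda^{\beta_G}-\lambda^\chi|\ge\eta/2\ge10\kappa$. So $G$ errs exactly when $\chi>\beta_G$.
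- If $\beta_G=\chi=1$, the score is at most $-\kappa w_R$, and $G$ errs.
- If $\beta_G=\chi=0$, the score has the sign of $\lambda^V-\lambda^{\theta_G}Y_G$. This is at least $1/e$ if $Y_G\le0$, and $|V-\theta_G|\ge h$ always. So $G$ errs exactly when $Y_G=1$ and $V<\theta_G$.

In a tick, every latch errs together with $R$, and all bits are preserved. In other rounds, a latch can err only in the third case, which sets its bit. The condition $\chi=0$ is then automatic, since $V<1$ implies $r>0$. ∎

**Step 6: the trajectory.** Let $t_i$ be the round of the $i$-th tick. We apply Lemma A.1 round by round. Every state listed is regular, which justifies the next application. While $V\ge1$, we have $W_t=\emptyset$ and no bit changes.

*Start.* Initially all bits are $0$ and $V=\tau$. Each tick lowers $V$ by one, so $V=0$ after round $t_\tau$.

*Probing cell $j$, for $j=1,\dots,m$.* After round $t_{\tau+j-1}$ we have $V=0$ and $\pi_{2j-2}=1$. The next two rounds are not ticks.

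- In the first, $W_t=\{j\}$, the bit $c_{2j-1}$ is set, and $V$ becomes $N_j/n<1$.
- In the second, $\pi_{2j-1}=1$, so $W_t=[m]\setminus\{j\}$ and $c_{2j}$ is set. The bit $b_j$ is set exactly when $N_j/n<\theta_{b_j}$, that is, when $j\in J$. Then $V$ becomes $1$.

Neither $V$ nor the bits change again until the next tick returns $V$ to $0$.

*Exploitation.* In round $t_{\tau+m}+1$ we have $V=0$ and $W_t=\emptyset$, and $d_j$ is set for each $j\in J$. From the next round on, the bits are constant and $Y_j=\mathbf 1[j\in J]$. Hence
$$W_t=\begin{cases}[m]&\text{if }V<0,\\ J&\text{if }0\le V<1,\\ \emptyset&\text{if }V\ge1.\end{cases}$$
This rule keeps $V$ in $[-1,2)$, and in $[-1,1)$ immediately after a tick. So $W_t=J$ in at least one of the two rounds after each later tick.

**Step 7: proof of (a).** Write $r=r(T)$. We have
$$\sum_{t<T}p(W_t)=S_B(T)+\sum_{t<T}\big(p(W_t)-\hat p(W_t)\big),\qquad S_B(T)\ge r-\tau-1.$$
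In the last sum, the sets $\emptyset$ and $[m]$ contribute zero. The two rounds of each probe cancel, and an unfinished probe contributes at least $-1$. Each exploitation round with $W_t=J$ contributes $\Delta\in[0,1]$. The ticks numbered $\tau+m+1,\dots,r-1$ supply at least $r-\tau-m-1$ such rounds before $T$. Therefore
$$\sum_{t<T}p(W_t)\ge(1+\Delta)(r-\tau-2)-\Delta m.$$
Since $\epsilon_B(f^t)\ge(1-\mu)p(W_t)$, Eq.(8) yields
$$\epsilon_B(\bar f_T)\ge v+\Delta\Big(v-\frac mT\Big)-4\xi-\frac{6\tau+8}T-\mu.$$
The bounds on $\Delta$, $T$ and $\tau$ give (a).

**Step 8: proof of (c).** If $m>n$, then $J$ is the set of cells without samples. Thus $\hat p(J)=0$ and $p(J)\ge1-n/m$. From round $t_{\tau+m}+2$ on, $V\in\{-1,0\}$, so $W_t\supseteq J$. By Eq.(8), this round comes no later than $C(m+\eta^{-1}\log m)$. From then on, $\epsilon_B(f^t)\ge(1-\mu)(1-n/m)\ge1-(n+1)/m$.

**Step 9: proof of (d).** Let $L=1$. When $|S_{H_0}-S_{H_1}|>1$, the prediction at $u$ is forced in favor of the heavier group. So this difference never exceeds $2$. As $\min\{T_+,T_-\}\le T/2$, both sums are at most $(q+\xi)T/2+2$. Every machine group has $S_g\le S_{H_0}+1$. This proves the first claim.

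Let $w_{\min}=\min\{w_{H_0},w_{H_1}\}$. A machine group that errs on its sample has $S_g\le S_{H_0}-\tau+1$. For $K$ this follows from Step 4. The others err only when $\chi\ge0$, and then $S_g\le r+1\le S_K-\tau+1$. The weighted validation error of the machine is therefore at most
$$(4m+3)\lambda^{1-\tau}w_{H_0}\le e^2\mu\,w_{\min}.$$
At $u$, the learner pays at most $(q+\xi)(1+3\zeta)w_{\min}$, while every classifier pays at least $(q-\xi)w_{\min}$. The approximation factor is thus at most $1+C/\sqrt n$. ∎

### A.4 Proof of Theorem 3.6

We use Theorem 3.4 with $v=1/10$, and write $C_0$ for constants arising from it. Let $c_1\le1$ be a sufficiently small constant, chosen after $C_0$. A problem can be padded to $k$ groups by adding groups concentrated on one new labeled point.

*(i)* Put
$$\rho_1=\min\{1,\eta\},\qquad\rho_2=\min\Big\{1,\frac{\log k}{\eta T}\Big\},\qquad\rho_3=\sqrt{\frac{\min\{k,T,n\}}n},$$
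and let $\rho$ be their maximum. It suffices to prove $\mathcal E_T\ge c\rho$. If $T\le\sqrt n$, then $\max\{\rho_1,\rho_2\}\ge n^{-1/4}$. Otherwise $n\rho_3^2\ge n^{\min\{a,1/2\}}$. In both cases $\rho\sqrt n\to\infty$, so terms of order $n^{-1/2}$ are negligible.

If $\rho=\rho_1$, use Proposition 3.3. Otherwise $\eta<1$. Take $L=\lfloor k/2\rfloor$ and $m=\max\{\lceil C_0\rceil,\lfloor n\rho_3^2/20\rfloor\}$, which uses at most $k$ groups.

If $\rho_2\ge c_1\rho_3$, part (b) gives $\mathcal E_T\ge\rho_2/10-C_0/\sqrt n\ge c\rho$. If not, then $\rho=\rho_3$, so $n\rho^2/40\le m\le T/20$ and $(\log n)/(\eta T)\le c_1\rho/a$. Part (a) gives
$$\mathcal E_T\ge\frac{\rho}{200\sqrt{40}}-\frac{C_0}{\sqrt n}-\frac{C_0c_1\rho}a\ge c\rho.$$

*(ii)* Let $\rho=\min\{1,\sqrt{k/n},((\log k)/n)^{1/4}\}$. Again $\rho\sqrt n\to\infty$. For each step size $\eta$ we build a block with at most $k/\ell$ groups and failure probability $\delta/\ell$, whose worst-group error is at least $1/10+c\rho$ for all $T$.

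If $\eta\ge\rho$, use Proposition 3.3. Otherwise use Theorem 3.4 with $L=\lfloor k/(2\ell)\rfloor$ and $m=\lfloor n\rho^2/(20\ell)\rfloor$. Part (b) handles every $T$ with $(\log k)/(\eta T)\ge c_1\rho$. Every other $T$ satisfies
$$T\ge\frac{\log k}{\rho^2}\ge n\rho^2\ge20m,\qquad\frac{\log n}{\eta T}\le\frac{c_1\rho}a,$$
and part (a) handles it.

Place the blocks on disjoint sets of points. At each point, condition (2) involves only the weights of that point's block. A $\zeta$-Bayes run therefore restricts to a $\zeta$-Bayes run on every block. The combined problem has $\mathrm{OPT}\le1/10+1/n$, and the bound for each step size is supplied by its own block. ∎

### A.5 Proof of Proposition 3.7

Eq.(4) holds with the batch errors. Since $f^t$ and $Q^t$ are independent of batch $t$, the weighted batch error in round $t$ has expectation at most $\mathrm{OPT}+\zeta$.

The difference $\epsilon_g(\bar f_T)-S_g(T)/T$ is an average of $n$ martingale differences, each conditionally supported on an interval of length one. It is therefore sub-Gaussian with variance proxy $1/(4n)$. Its maximum over $g$ has expectation at most $\sqrt{(\log k)/(2n)}$. Substituting $\eta$ gives the claim. ∎

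### A.6 Proof of Proposition 3.8

Let $\tilde a_g(x)$ be the training estimate of $a_g(x)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these estimates are accurate to $\zeta^2$. They are exact when $P_g(x)=0$. Hence $|\tilde a_g(x)-a_g(x)|\le\zeta P_g(x)$, and
$$M(Q)(x)=\operatorname{sign}\sum_gQ_g\tilde a_g(x)$$
is a $\zeta$-Bayes threshold learner. With probability at least $1-\delta/2$, all $k(N+n)$ training and validation indices are distinct.

Each training sample then has a private coordinate, so Eq.(3) is feasible. Eliminating these coordinates is the classical reduction to the squared hinge loss. It shows that the coordinate $\hat\theta_x$ minimizes
$$\theta^2+\sum_{i:\,x_i=x}\max\{0,Q_{g_i}-y_i\theta\}^2.$$
This function is strictly convex and differentiable, with derivative $-2N\sum_gQ_g\tilde a_g(x)$ at zero. So $\operatorname{sign}\hat\theta_x=M(Q)(x)$.

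Indices absent from the training set have zero weight. The two classifiers therefore agree on every input with such an index. These inputs include all of $\mathcal D^a$, and have mass at least $1-kN/N'\ge1-1/n$ in each group. ∎
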